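\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Dmax{D_{\max}}
\def\diam{\mathop{\mathrm{diam}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Convex-Cell Quantization of Prior Probabilities for\\
Collaborative Testing with Three or More Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies teams of $N$ agents that each quantize the prior probability vector of an $M$-hypothesis problem into $K\ge2$ convex cells, share their cell indexes, and choose a joint strategy. For $M=2$, such a team is known to match one quantizer with $N(K-1)+1$ cells, and its maximum Bayes risk error is $O((NK)^{-2})$. For fixed $M$ and in the worst case over problems with bounded costs, the minimax Bayes risk error is shown to have exact order $(NK)^{-4/3}$ when $M=3$ and $N\ge3$, and $(NK)^{-1}$ when $M\ge4$ and $N\ge M-1$. The worst cases arise in $L$-out-of-$N$ voting with conditionally independent, non-identically distributed observations. For $M=3$, a second agent does not improve the worst-case exponent in $K$, but a third does. The minimum mean Bayes risk error has order $N^{-2}K^{-2/\lceil (M-1)/N\rceil}$ for all $N$ and $K$, provided that the density of priors is bounded and is bounded away from zero on a cube where the Bayes risk is strongly concave. Finally, for $M\ge3$ and $N\ge3$, there are problems on which minimizing perceived common risk forces a maximum error of order at least $1/(NK\log NK)$, although $O((NK)^{-2})$ is attainable.
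\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Consider a committee of $N$ agents that judges a large population of objects, each of which is in one of $M$ states. Every object has its own vector of prior probabilities. An agent cannot retain this vector and only places it in one of $K$ categories. The agents announce their categories, agree on decision rules, make noisy observations, and vote. The excess of the resulting Bayes risk over that of a committee with exact knowledge of the prior is the Bayes risk error.

Rhim, Varshney, and Goyal~\cite{RVG} showed that such a committee gains a great deal when its members categorize differently. For two hypotheses, $N$ diverse quantizers with $K$ interval cells each do the work of one quantizer with $N(K-1)+1$ cells. Their theory has three further features: the mean and the maximum of the error obey the same law, a team with additive noise and a common threshold is equivalent to a single agent, and the agents can combine their quantized priors by averaging.

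In this paper, we ask what diversity is worth when there are more than two hypotheses, so that the prior ranges over a simplex. We require the categories to be convex. This is the counterpart of the interval cells in~\cite{RVG}, and optimal quantizers for a single agent have this form~\cite{VV14}. The team then knows a cell in the overlay of $N$ convex partitions.

Our main result is that there are three regimes. For fixed $M$, the minimax Bayes risk error, in the worst case over problems with costs in $[0,1]$, has exact order
\begin{equation}
\begin{cases}
(NK)^{-2}, & M=2,\\
(NK)^{-4/3}, & M=3,\ N\ge3,\\
(NK)^{-1}, & M\ge4,\ N\ge M-1.
\end{cases}
\label{eq:Main}
\end{equation}
The upper bounds hold for every observation model and fusion rule. The lower bounds hold for every $L$-out-of-$N$ rule, with conditionally independent observations that are not identically distributed. The condition $N\ge3$ is necessary: for three hypotheses, the worst-case error of two agents is $K^{-1-o(1)}$, and one agent already achieves $O(K^{-1})$. We also determine the order of the mean Bayes risk error (MBRE) for all $M$, $N$, and $K$, for bounded densities and under a local nondegeneracy condition. It is $(NK)^{-2}$ as soon as $N\ge M-1$.

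None of the three features of the binary theory survives in general. The mean and maximum criteria have different exponents. The slow decay in $N$ in \eqref{eq:Main} cannot occur for a team that is equivalent to a single agent with at most $M$ decisions, so it is an effect of decentralization. Averaging the quantized priors can halve the exponent of the maximum error.

Quantization of priors for one agent was introduced in~\cite{VV08}. For $M$ hypotheses, the single-agent minimax rate $K^{-2/(M-1)}$ appears in~\cite{VV14}; it is a form of the theorem of Dudley~\cite{Dudley} and Bronshtein and Ivanov~\cite{BI} on approximating convex bodies by polytopes. Since a convex partition with two cells is a hyperplane cut, the case $K=2$ of \eqref{eq:Main} is an analogue of that theorem for hyperplane arrangements. Our covering argument adapts the economic cap covering of~\cite{BL}, and the idea of counting thin caps by the volumes of their duals is due to Arya, Arya, da Fonseca, and Mount~\cite{AAFM}. We know of no earlier rates for diverse quantizers of priors with $M\ge3$.

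Overlays of simple quantizers have mostly been studied under squared error~\cite{TV,Goyal,SB}, where inverse-square decay in the number of cuts is familiar. The case $N\ge M-1$ of our MBRE theorem is of that classical kind. Approximation by piecewise constants on one convex partition is treated in~\cite{DKS}, and random instances that require many separating lines appear in~\cite{HJ}. For background on distributed detection, see~\cite{Tsitsiklis}.

Section~\ref{sec:Model} sets out the decision model. Section~\ref{sec:Quantization} describes quantization and treats the MBRE. Section~\ref{sec:Minimax} proves \eqref{eq:Main}. Equivalent single agents, averaging, and teams of two are examined in Section~\ref{sec:Comparison}, and Section~\ref{sec:Conclusion} closes with open cases.

\section{Distributed Detection and Data Fusion Model}
\label{sec:Model}

An object is in one of $M=d+1\ge2$ states $h_0,\ldots,h_d$. Its prior is a point $p=(p_1,\ldots,p_d)$ of the simplex $\Delta=\{p\ge0:\sum_{m=1}^d p_m\le1\}$, and $p_0=1-\sum_{m=1}^d p_m$. A \emph{strategy} $\gamma$ specifies what the team does with its observations. It has expected cost $r_m(\gamma)\in[0,1]$ in state $h_m$. Its risk and the Bayes risk are
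\[
R_\gamma(p)=\sum_{m=0}^d p_m r_m(\gamma),\qquad R(p)=\min_\gamma R_\gamma(p).
\]
We assume only that the set of cost vectors $r(\gamma)$ is compact, and we call any such model a \emph{team problem}. The formulas define $R_\gamma$ and $R$ on all of $\R^d$. Both are $1$-Lipschitz in each coordinate, and $R$ is concave.

Our lower bounds use a narrow class of team problems. In a \emph{voting problem}, the observations are conditionally independent given the state. Each agent votes $0$ or $1$ by its own, possibly randomized, local rule. The verdict is $1$ if at least $L$ agents vote $1$, and otherwise it is $0$. Each state has one correct verdict, and a wrong verdict costs $1$. The risk is affine in each agent's vote probabilities, so deterministic rules suffice to compute $R$. If only Agent~1 has an informative observation, then any rule for the verdict based on that observation is available, because exactly $L-1$ of the others can vote $1$.

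Throughout, $K\ge2$, and $L\in\{1,\ldots,N\}$ is arbitrary. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $M$ unless stated otherwise.

\section{Quantization of Prior Probabilities}
\label{sec:Quantization}

A \emph{design} is fixed in advance and operates in three steps.
\begin{enumerate}
\item \textit{Quantization:} Each agent has a partition of $\Delta$ into at most $K$ convex cells and finds the cell containing $p$.
\item \textit{Coordination:} The agents announce their cells. The intersection of the $N$ cells is a convex set, called a \emph{joint cell}.
\item \textit{Decision making:} The team follows a strategy assigned to that joint cell.
\end{enumerate}
If $\gamma$ is the strategy used at $p$, the Bayes risk error is $e(p)=R_\gamma(p)-R(p)\in[0,1]$. For a random prior $P$ with density $f_P$, the two criteria are
\[
D(N,K)=\inf\E[e(P)],\qquad \Dmax(N,K)=\inf\,\sup_{p\in\Delta}e(p),
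\]
with infima over designs.

The designs of~\cite{RVG} have a special form. Agent $i$ attaches a representation point $q_i(p)$ to its cell, and the team minimizes the \emph{perceived common risk} $\sum_i u_iR_\gamma(q_i(p))$, where the $u_i$ are fixed positive weights with sum $1$. Equivalently, it follows a strategy that is optimal for
\begin{equation}
\hat p=\sum_{i=1}^N u_i\,q_i(p).
\label{eq:Pool}
\end{equation}
We call these \emph{averaging designs}. As in the linear system of~\cite[Thm.~6]{RVG}, the representation points are unconstrained; they may be any points of $\R^d$.

Two standard geometric facts will be used repeatedly.

\emph{Cores.} Let $A\subset\R^d$ be bounded and convex with nonempty interior. By John's theorem, there are a point $z$ and an open ellipsoid $E$ centered at $0$ with $z+E\subset A\subset z+d\overline E$. For $0<\tau<1$, the \emph{$\tau$-core} of $A$ is $z+(1-\tau)(A-z)$. It has at least a fraction $1-d\tau$ of the volume of $A$, and $p+\tau E\subset A$ for every $p$ in it.

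\emph{Edges.} Let a convex polygon be partitioned into at most $K$ convex sets. Those with empty interior lie in lines. The closures of the other $K'$ sets are convex polygons that tile it. An \emph{edge} is an intersection of two tiles that has positive length. The adjacency graph of the tiles is simple and planar, so there are at most $3K'$ edges. Hence there are at most $3K$ lines such that every segment in the interior of the polygon that avoids them lies in one of the sets.

\subsection{Single Agent and Identical Quantizers}

Agents with identical quantizers know no more about the prior than one of them does. We derive the known rate for this case from a covering theorem that will also be needed for diverse quantizers.

Let $F(p)=|p|^2-R(p)$. For each $p\in\Delta$, fix an optimal strategy $\gamma_p$ and set $\xi_p=2p-\nabla R_{\gamma_p}$. Then
\begin{equation}
B(y,p):=F(y)-F(p)-\ip{\xi_p}{y-p}=R_{\gamma_p}(y)-R(y)+|y-p|^2 .
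\label{eq:B}
\end{equation}
For $0<\epsilon\le1$, define the convex set
\[
T(p)=\{\xi: F(y)\ge F(p)+\ip{\xi}{y-p}-\epsilon\ \text{ for all }y\in\R^d\}.
\]
Thus $\xi_p+v\in T(p)$ exactly when $\ip{v}{y-p}\le B(y,p)+\epsilon$ for all $y$. Since $B(y,p)\ge|y-p|^2$, the set $T(p)$ contains the ball of radius $2\sqrt\epsilon$ about $\xi_p$. Taking $|y-p|=1$ shows that $T(p)$ lies in the ball of radius $C$ about the origin.

\begin{theorem}
\label{thm:Cover}
Let $A\subset\Delta$, and suppose that $T(p)$ has volume at least $V>0$ for all $p\in A$. Then there is a set $\mathcal S$ of at most $C/V$ strategies such that $\min_{\gamma\in\mathcal S}R_\gamma\le R+3\epsilon$ on $A$.
\end{theorem}
\begin{IEEEproof}
Put $T'(p)=\frac12(\xi_p+T(p))\subset T(p)$. Choose a maximal family of points $p\in A$ whose sets $T'(p)$ are pairwise disjoint. By comparison of volumes, it has at most $C/V$ members. Let $\mathcal S$ consist of their strategies $\gamma_p$.

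For any $y\in A$, there are a member $p$ and a point $\zeta\in T(y)$ with $\zeta=\frac12(\xi_p+\zeta')$ and $\zeta'\in T(p)$. By definition,
\[
\ip{\zeta}{y-p}\ge F(y)-F(p)-\epsilon,\qquad \ip{\zeta'}{y-p}\le F(y)-F(p)+\epsilon .
\]
Since $\xi_p=2\zeta-\zeta'$, we get $B(y,p)\le3\epsilon$. The claim follows from \eqref{eq:B}.
\end{IEEEproof}

Take $A=\Delta$ and $V=c\epsilon^{d/2}$, order $\mathcal S$, and assign each prior to the first strategy in $\mathcal S$ that has the least risk there. The cells are convex, so every team problem has
\begin{equation}
\Dmax(N,K)\le CK^{-2/d}\quad\text{with identical quantizers}.
\label{eq:Dudley}
\end{equation}
Here and below, a choice of $\epsilon$ exceeding $1$ needs no argument, since $e\le1$.

\subsection{Diverse Quantizers}

Let $k=\lceil d/N\rceil$. The simplest diverse design is a \emph{grid} with $G$ equal intervals per coordinate. If $N\ge d$, assign $\lfloor N/d\rfloor$ agents to each coordinate and give each of them $K-1$ of the thresholds, so that $G=\lfloor N/d\rfloor(K-1)+1$. If $N<d$, give each agent at most $k$ whole coordinates, with $G=\lfloor K^{1/k}\rfloor$. In both cases $G\ge cNK^{1/k}$.

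The team follows a strategy that is optimal at the lowest corner of the grid cube containing $p$. This corner is a sum of $N$ terms, each determined by one agent's cell, so the grid is an averaging design. By the Lipschitz property its error is at most $2d/G$. In particular,
\begin{equation}
\Dmax(N,K)\le C/(NK)\qquad\text{for }N\ge d.
\label{eq:Grid}
\end{equation}
For the mean error, the grid has the best possible order.

\begin{theorem}
\label{thm:Mean}
For every team problem and every bounded density,
\[
D(N,K)\le C\,\|f_P\|_\infty\,N^{-2}K^{-2/k}.
\]
Suppose that on some cube $Q\subset\Delta$ the function $R(p)+\mu|p|^2$ is concave and $f_P\ge\beta$, where $\mu,\beta>0$. Then
\[
D(N,K)\ge c\,N^{-2}K^{-2/k},
\]
where $c$ depends only on $M$, $Q$, $\mu$, and $\beta$.
\end{theorem}
\begin{IEEEproof}
Use the grid, and let $\delta=1/G$. Write $p=z+v$, where $z$ is the corner and $v\in[0,\delta]^d$. If $\gamma$ is optimal at $z$, then $R_\gamma(z+v)=2R(z)-R_\gamma(z-v)$, so
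\[
e(p)\le S_z(v):=2R(z)-R(z+v)-R(z-v).
\]
The function $S_z$ is convex, nonnegative, and zero at $0$. The vector $v$ is a convex combination of $0$ and the vectors $d\delta\iota_j$, where $\iota_j$ is the $j$th unit vector. Hence $e(p)\le\sum_jS_z(d\delta\iota_j)$. Along a grid line parallel to $\iota_j$, the sum of $S_z(d\delta\iota_j)$ telescopes to at most $2d$ increments of $R$, each of size at most $d\delta$. There are $G^{d-1}$ lines for each $j$, so $\int_\Delta e\le2d^3\delta^2$. This proves the upper bound.

For the lower bound, intersect all cells with $Q$. Let $A$ be a convex subset of a joint cell, with diameter $\ell$ and centroid $\bar p$. Since $e-\mu|p|^2$ is convex on $A$, Jensen's inequality shows that the average of $e$ on $A$ is at least $\mu$ times the average of $|p-\bar p|^2$. Some $y\in\overline A$ has $|y-\bar p|\ge\ell/2$, and all of $y+\frac14(A-y)$ is at distance at least $\ell/4$ from $\bar p$. Therefore
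\begin{equation}
\text{the average of $e$ on $A$ is at least }c\,(\diam A)^2 .
\label{eq:Diam}
\end{equation}

If $N\ge d$, the joint cells cut each chord of $Q$ parallel to a fixed side into at most $NK$ intervals of positive length. By \eqref{eq:Diam}, the integral of $e$ along the chord is at least $c$ times the sum of the cubes of their lengths. This is at least $c(NK)^{-2}$, and we integrate over the chords.

If $N<d$, put $\tau=1/(4Nd)$. For each agent, the $\tau$-cores of the cells of volume at least $|Q|/(4NK)$ cover all but a fraction $1/(2N)$ of $Q$. So the points $p$ that lie in such a core for every agent fill at least half of $Q$. Fix such a point. The John ellipsoid of each of its $N$ cells has semiaxes $a_1\le\cdots\le a_d\le C$ with product at least $c/K$. Hence $a_k\ge cK^{-1/k}$, and the cell contains a ball of radius $cK^{-1/k}$ about $p$ in an affine subspace of codimension $k-1$. Because $N(k-1)<d$, these $N$ subspaces share a line through $p$. The joint cell of $p$ thus has diameter at least $cK^{-1/k}$, and \eqref{eq:Diam} completes the proof.
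\end{IEEEproof}

Under these hypotheses, $N\ge d$ diverse quantizers are worth on the order of $(NK)^d$ levels of identical quantization. For smaller teams, an extra agent improves the exponent only when it lowers $\lceil d/N\rceil$.

The concavity hypothesis holds in a simple voting problem. Let verdict $0$ be correct only under $h_0$. Agent~1 alone makes an observation $(j,\xi)\in\{1,\ldots,d\}\times[0,1]$, with density $2\xi/d$ under $h_0$ and $\mathbf 1\{j=m\}$ under $h_m$. Where $0<p_m<2p_0/d$ for all $m\ge1$,
\begin{equation}
R(p)=\sum_{m=1}^d\int_0^1\min\{2\xi p_0/d,\;p_m\}\,d\xi=1-p_0-\frac{d\,|p|^2}{4p_0}.
\label{eq:Smooth}
\end{equation}
The second derivative of $|p|^2/p_0$ in direction $v$ is $(2/p_0)\,|v+(\sum_m v_m)p/p_0|^2$, which is positive for $v\ne0$. So $R$ is strongly concave on a small cube.

\section{Minimax Bayes Risk Error Quantizers}
\label{sec:Minimax}

The Bayes risk of a team can have \emph{creases}, across which the optimal strategy changes abruptly. Theorem~\ref{thm:Mean} shows that they are harmless on average under a bounded density. They govern the maximum error, because cell boundaries must follow them closely.

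\subsection{A Design for Three Hypotheses}

In the plane, the bound \eqref{eq:Grid} can be improved by dividing the team into three groups. Two groups form a grid, and the third deals with the squares on which the grid is inadequate.

\begin{theorem}
\label{thm:Upper}
If $M=3$ and $N\ge3$, every team problem has $\Dmax(N,K)\le C(NK)^{-4/3}$.
\end{theorem}
\begin{IEEEproof}
Two groups of $\lfloor N/3\rfloor$ agents form a grid of side $\delta\le C/(NK)$. Call a grid square (intersected with $\Delta$) \emph{easy} if it contains a point $p$ with $B(y,p)\le\epsilon$ for all $y$ in the square. On such a square, the team uses $\gamma_p$. Let $A$ be the union of the other squares.

Fix $p\in A$. By continuity, some $y$ with $|y-p|\le\sqrt2\delta$ has $B(y,p)=\epsilon$. Let $v$ be a subgradient of $B(\cdot,p)$ at $y$, and let $s=\ip{v}{y-p}$. Since $B(p,p)=0$, we have $s\ge\epsilon$. The subgradient inequality also gives $\ip{v}{y'-p}\le B(y',p)+s$ for all $y'$. Multiplying by $\epsilon/s\le1$ shows that $\xi_p+\epsilon v/s\in T(p)$. This point is at distance at least $\epsilon/(\sqrt2\delta)$ from $\xi_p$. The convex set $T(p)$ also contains the disk of radius $2\sqrt\epsilon$ about $\xi_p$, so its area is at least $\epsilon^{3/2}/\delta$.

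Theorem~\ref{thm:Cover} now gives a set $\mathcal S$ of at most $C\delta\epsilon^{-3/2}$ strategies whose best member has error at most $3\epsilon$ at each point of $A$. The regions on which the different functions $R_\gamma$, $\gamma\in\mathcal S$, are smallest tile $\Delta$ by convex polygons. There are at most $3|\mathcal S|$ edges, and they meet only at endpoints.

We distribute these edges among the remaining agents. Any $j$ of them lie in the cell boundaries of a trapezoidal decomposition with at most $3j+1$ convex cells~\cite[Lemma~6.2]{BCKO}, and a single edge needs only two cells. Each agent can therefore take $\max\{1,\lfloor(K-1)/3\rfloor\}\ge K/6$ edges. Assign each boundary point to the cell that it enters when moved slightly toward a fixed generic point of $\Delta$. This keeps the cells convex and puts each joint cell inside one closed polygon of the tiling. The team then knows a best member of $\mathcal S$, which it uses on $A$.

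There are enough agents if $C\delta\epsilon^{-3/2}\le\lfloor N/3\rfloor K$. This holds with $\epsilon=C(NK)^{-4/3}$.
\end{IEEEproof}

\subsection{Voting Problems with Curved Creases}

The next theorem supplies the voting problems for both lower bounds. Let $d\ge2$, let $n\ge1$ be an integer, and put $\rho=1/n$. Choose $1\ge\lambda_1\ge\cdots\ge\lambda_n>0$, a number $b\in[1,40]$, and nonnegative functions $g_0,g_1$ on $[0,4]$ with integrals at most $40$. For $0\le a\le n$ and $y=(y_2,\ldots,y_d)$, define
\[
t_a=1+a\rho,\qquad \phi_a=\rho\sum_{j>a}\lambda_j,\qquad
\Psi(\sigma,y)=b\sigma+\sum_{m=2}^d\int_0^4\min\{\sigma g_0(\xi),\,y_mg_1(\xi)\}\,d\xi .
\]
Let $\eta=1/(400d)$, and write priors in the form
\begin{equation}
(p_0,p_1,p_2,\ldots,p_d)=Z^{-1}\left(s/\eta^2,\;x/\eta,\;y_2/\eta,\ldots,y_d/\eta\right),
\label{eq:Chart}
\end{equation}
where $Z$ makes the entries sum to $1$.

\begin{theorem}
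\label{thm:Realize}
For every $N\ge2$ and $L$, there is a voting problem such that, whenever $s\in[1,2]$ and $x,y_2,\ldots,y_d\ge1$,
\begin{equation}
Z\,R(p)=\min_{0\le a\le n}\left[\phi_ax+\Psi(t_as,y)\right].
\label{eq:Branches}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Exchanging the labels $0$ and $1$ turns $L=1$ into $L=N$, so assume $L\ge2$. Let verdict $0$ be correct only under $h_0$. Only Agents 1 and 2 have informative observations. Each sees the symbol $\circ$, the symbol $*$, or a \emph{mark}. The marks of Agent~1 are $1,\ldots,n$. Those of Agent~2 are the pairs $(m,\xi)$ with $2\le m\le d$ and $\xi\in[0,4]$.
\begin{itemize}
\item Under $h_0$, Agent~1 sees $*$ with probability $\eta$, each mark with probability $\eta\rho$, and otherwise $\circ$. Agent~2 sees $*$ with probability $\eta b$, marks with density $\eta g_0(\xi)$, and otherwise $\circ$.
\item Under $h_1$, Agent~1 sees mark $j$ with probability $\eta\rho\lambda_j$, and otherwise $*$. Agent~2 sees $*$.
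\item Under $h_m$ with $m\ge2$, Agent~1 sees $*$. Agent~2 sees the marks $(m,\xi)$ with density $\eta g_1(\xi)$, and otherwise $*$.
\end{itemize}
Each ``otherwise'' has probability at least $1/2$.

In a deterministic strategy the other votes are constant. The verdict is then constant, or is the {\sc and} or the {\sc or} of the first two votes, and {\sc and} is available. With {\sc and} and votes of $1$ on everything except $\circ$, we have $ZR_\gamma\le160d$. A strategy with verdict $0$ on $(*,*)$, or with verdict $1$ on $(*,\circ)$ or $(\circ,*)$, has $ZR_\gamma\ge1/(2\eta)=200d$. So an optimal deterministic strategy uses {\sc and}, and both agents vote $1$ on $*$ and $0$ on $\circ$.

If Agent~1 votes $1$ on exactly $a$ marks, the marks $1,\ldots,a$ are a best choice. If Agent~2 votes $1$ on $(m,\xi)$ for $\xi\in A_m$, then
\[
ZR_\gamma=\phi_ax+st_a\Big(b+\sum_m\int_{A_m}g_0\Big)+\sum_my_m\int_{[0,4]\setminus A_m}g_1 .
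\]
Minimizing over the sets $A_m$ and over $a$ gives \eqref{eq:Branches}.
\end{IEEEproof}

With one of $s,y_2$ held fixed, \eqref{eq:Chart} is a projective change of coordinates. Cells remain convex, and $c\le Z\le C$ on the bounded ranges used below.

Suppose that the slope of \eqref{eq:Branches} in $x$ drops by $\theta$ at $x_0$. Suppose also that the segment $|x-x_0|\le w$, with the other coordinates fixed, lies in one joint cell. On it, $Ze$ is nonnegative and convex with a slope jump of $\theta$, so its values at $x_0\pm t$ sum to at least $\theta t$. Hence
\begin{equation}
\text{the average of $e$ on the segment is at least }c\,\theta w .
\label{eq:Crease}
\end{equation}

\subsection{Lower Bound for Four or More Hypotheses}

In dimension three or more, one curved crease is enough to make the grid optimal in order.

\begin{theorem}
\label{thm:LowerFour}
Let $M\ge4$ and $N\ge2$. There is a voting problem with $\Dmax(N,K)\ge c/(NK)$ for all $K$. The same bound holds for $D(N,K)$ under a suitable density that depends on $NK$.
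\end{theorem}
\begin{IEEEproof}
In Theorem~\ref{thm:Realize}, take $n=\lambda_1=b=1$ and fix $s=1$. Let $g_0(\xi)=\xi$ and $g_1(\xi)=1$ on $[0,2]$, with both zero elsewhere. For $y\in[1,2]^{d-1}$,
\[
ZR=2\sum_my_m+\min\{x+1-|y|^2/2,\;2-|y|^2/4\}.
\]
The slope in $x$ drops by $1$ at $X(y)=1+|y|^2/4$. Let $I_y$ be the segment $|x-X(y)|\le w$, where $w=1/(16\pi NK)$. Restrict all cells to the box $[1,d+1]\times[1,2]^{d-1}$, which contains these segments.

Fix a cell $A$ of one agent, and fix all coordinates of $y$ except $y_2$ and $y_3$. The function $u(y)=\sup\{x:(x,y)\in A\}$ is concave on a convex planar domain. Put $\psi=X-u$. If $A$ contains the lower end of $I_y$ but not the upper end, then $|\psi(y)|\le w$.

On a compact convex subset of the interior of the domain, use polar coordinates about a minimizer of $\psi$. Along each ray, $\psi-r^2/4$ is convex and has nonnegative derivative at $r=0$, so it is nondecreasing. Therefore $|\psi|\le w$ confines $r^2$ to an interval of length $8w$, and the set where it holds has area at most $8\pi w$. By exhaustion, this bound holds on the whole domain.

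Now integrate over the other coordinates and sum over the at most $NK$ cells. The set of $y$ for which $I_y$ is not contained in a joint cell has measure at most $8\pi wNK=1/2$. By \eqref{eq:Crease}, $\E[e(P)]\ge cw$ when $(x,y)$ is uniform on the union of the segments.
\end{IEEEproof}

\subsection{Lower Bound for Three Hypotheses}

In the plane, one smooth crease is easily followed by tangent lines. We therefore use $n$ oscillating creases and perturb them at random, so that no line is useful for many of them.

\begin{theorem}
\label{thm:LowerThree}
Let $M=3$ and $N\ge2$. For every $K$ there is a voting problem with $\Dmax(N,K)\ge c(NK)^{-4/3}$. The same bound holds for $D(N,K)$ under a suitable density. The problem and the density depend on $NK$.
\end{theorem}
\begin{IEEEproof}
Let $n$ be large. In Theorem~\ref{thm:Realize}, fix $y_2=1$ and take
\[
b=33,\quad g_0(\xi)=1+\cos n\xi,\quad g_1(\xi)=\xi g_0(\xi),\quad
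1/\lambda_a=\kappa_a:=1+(2a+U_a)\rho,
\]
where $U_1,\ldots,U_n$ are independent and uniform on $[0,1]$. Then $1\le\kappa_a\le4$. For $\sigma\in[1,4]$, the function $\Psi(\sigma)=\Psi(\sigma,1)$ satisfies $33\le\Psi'\le41$ and $\Psi''=-1-\cos n\sigma$.

\emph{Step 1: The creases.} For $s\in[1,2]$ and $1\le a\le n$, put
\[
Y_a(s)=n\left[\Psi(t_as)-\Psi(t_{a-1}s)\right],\qquad X_a(s)=\kappa_aY_a(s).
\]
Since $Y_a(s)$ is the average of $s\Psi'(ts)$ over $t\in[t_{a-1},t_a]$, we have $33\le Y_a\le82$ and $|Y_{a+1}-Y_a|\le8\rho$. For all values of the $U_j$, it follows that
\begin{equation}
X_{a+1}-X_a\ge33\rho-32\rho=\rho .
\label{eq:Gap}
\end{equation}
Branch $a$ minus branch $a-1$ in \eqref{eq:Branches} equals $\rho\lambda_a(X_a(s)-x)$. Thus the slope of \eqref{eq:Branches} in $x$ drops by $\rho\lambda_a\ge\rho/4$ at $x=X_a(s)$.

Integrating $\Psi''$ gives
\[
Y_a(s)=Q_a(s)-2\rho\sin(s/2)\sin(\omega_as),\qquad \omega_a=n+a-\tfrac12,
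\]
where $Q_a$ is a quadratic with bounded coefficients and $-4\le Q_a''\le-2$. A \emph{window} of crease $a$ is an interval of the form $\{s:\omega_as\in2\pi j+[\pi/6,\pi/3]\}$, $j\in\Z$, that is contained in $[1,2]$. Windows have length between $c\rho$ and $C\rho$, and their union $W_a$ has measure at least $1/20$. By differentiation, on $W_a$,
\begin{equation}
|Y_a'|\le C,\qquad Y_a'-Q_a'\le-0.4,\qquad cn\le Y_a''\le Cn .
\label{eq:Window}
\end{equation}

Set $w=\rho^3$. For an affine function $\ell(s)$, let
\[
V_a=\left|\{s\in W_a:|X_a(s)-\ell(s)|\le2w\}\right| .
\]
Call a window \emph{tangent} if it contains a point where both $|X_a-\ell|\le2w$ and $|X_a'-\ell'|\le\rho^{3/4}$.

\emph{Step 2: One crease.} We show that $V_a\le C\rho^2$ always, and that $V_a\le C\rho^{9/4}$ if crease $a$ has no tangent window.

Every point counted by $V_a$ satisfies $|\Pi|\le4\rho$, where $\Pi=Q_a-\ell/\kappa_a$. The set $\{|\Pi|\le4\rho\}$ consists of at most two intervals of length at most $C\sqrt\rho$, so it meets at most $C\rho^{-1/2}$ windows. Its subset where $|\Pi'|\ge0.2$ consists of at most two intervals of length at most $40\rho$. That subset meets at most $C$ windows, which we call exceptional.

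On any other window meeting $\{|\Pi|\le4\rho\}$, we have $|\Pi'|\le0.3$ throughout. By \eqref{eq:Window}, $(X_a-\ell)'\le-0.1$ there, so the window contributes at most $40w$ to $V_a$. Together these windows contribute at most $C\rho^{5/2}$.

On an exceptional window, $(X_a-\ell)''\ge cn$, so the contribution is at most $C\sqrt{w\rho}=C\rho^2$. If the window is not tangent, then each of the at most two monotone pieces of $X_a-\ell$ contributes at most $4w\rho^{-3/4}=4\rho^{9/4}$. Both bounds follow.

\emph{Step 3: Tangencies are rare.} Fix $\ell$ and a window of crease $a$. Suppose that it is tangent at $s$ when $\kappa_a=\kappa$, and at $s'$ when $\kappa_a=\kappa'$. Then $|\ell'|\le C$. Since $|\kappa-\kappa'|\le\rho$, we get $|Y_a'(s)-Y_a'(s')|\le C\rho^{3/4}$, and \eqref{eq:Window} gives $|s-s'|\le C\rho^{7/4}$. Taylor's formula at $s$ yields $|\kappa Y_a(s')-\ell(s')|\le C\rho^{5/2}$. Comparing with $|\kappa'Y_a(s')-\ell(s')|\le2w$ shows that $|\kappa-\kappa'|\le C\rho^{5/2}$. As $\kappa_a$ is uniform on an interval of length $\rho$, the window is tangent with probability at most $C\rho^{3/2}$.

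If a window is tangent for some value of $\kappa_a$, then $|(1+2a\rho)Y_a-\ell|\le C\rho$ throughout that window. By \eqref{eq:Gap} with all $U_j=0$, each $s$ lies in at most $C$ such windows, counting all creases. So there are at most $Cn$ of them. The events ``crease $a$ has a tangent window'' are therefore independent events with total probability at most $C\rho^{1/2}$. The probability that $25$ or more occur is at most $Cn^{-25/2}$.

\emph{Step 4: All lines.} For fixed $s$, the random variables $X_a(s)$ have densities at most $1/\rho$, with disjoint supports by \eqref{eq:Gap}. Hence $\sum_a\E[V_a]\le4w/\rho=4\rho^2$. Let $V_a'=V_a$ if crease $a$ has no tangent window, and $V_a'=0$ otherwise. These variables are independent and at most $C\rho^{9/4}$. By the Chernoff bound, $\sum_aV_a'\le8\rho^2$ except with probability $\exp(-cn^{1/4})$. With Steps 2 and 3, this gives $\sum_aV_a\le C\rho^2$ except with probability $Cn^{-25/2}$.

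Let $I_{a,s}$ be the segment $|x-X_a(s)|\le w$, for $s\in W_a$. These segments are disjoint and lie in the box $1\le s\le2$, $1\le x\le330$. Consider the functions $\ell$ whose two coefficients are multiples of $w/3$ and have size at most $Cn^3$. There are at most $Cn^{12}$ of them. Every line of slope at most $n^3$ in absolute value that meets the box is within $w$ of one of them on $[1,2]$. A steeper line stays in the box only over an $s$-interval of length at most $330\rho^3$. By the union bound, for large $n$ we can fix the $U_a$ so that, for \emph{every} line,
\[
\sum_a\left|\{s\in W_a:\text{the line meets }I_{a,s}\}\right|\le C\rho^2 .
\]

\emph{Step 5: The error.} For any design, there are at most $3NK$ lines such that each segment in the interior of the box that avoids them lies in a joint cell. The pairs $(a,s)$ have total measure at least $n/20$, and the lines affect measure at most $CNK\rho^2$. Take $n=\lceil C'(NK)^{1/3}\rceil$ with $C'$ large. Then at least half of the segments, by measure, are each contained in a joint cell. By \eqref{eq:Crease}, $\E[e(P)]\ge c\rho w=cn^{-4}$ when $(s,x)$ is uniform on the union of the segments.
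\end{IEEEproof}

\subsection{The Worst-Case Law}

\begin{theorem}
\label{thm:Main}
Let $\alpha=2$ if $M=2$, let $\alpha=4/3$ if $M=3$ and $N\ge3$, and let $\alpha=1$ if $M\ge4$ and $N\ge M-1$. In each case,
\[
c\,(NK)^{-\alpha}\le\sup\Dmax(N,K)\le C\,(NK)^{-\alpha}.
\]
The supremum may be taken over all team problems, or only over voting problems with any given $L$. The same bounds hold for the supremum of $D(N,K)$ over these problems and all densities.
\end{theorem}
\begin{IEEEproof}
For $M=2$, apply \eqref{eq:Dudley} with $N(K-1)+1$ cells and divide the boundaries among the agents as in~\cite{RVG}. The lower bound follows from Theorem~\ref{thm:Mean} and \eqref{eq:Smooth}. For $M=3$, use Theorems~\ref{thm:Upper} and~\ref{thm:LowerThree}. For $M\ge4$, use \eqref{eq:Grid} and Theorem~\ref{thm:LowerFour}. In all cases $D\le\Dmax$.
\end{IEEEproof}

\section{Comparison to the Binary Case}
\label{sec:Comparison}

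\subsection{Equivalent Single Agents}

The analysis in~\cite{RVG} replaces the team by one agent with a different noise distribution. When a replacement of this kind exists, the maximum error decays almost quadratically in $N$ for every $M$.

\begin{theorem}
\label{thm:Single}
Suppose that $R$ agrees on $\Delta$ with the Bayes risk of a single agent that has an arbitrary observation, at most $M$ decisions, and costs in $[0,1]$. If $N\ge d$, then
\[
\Dmax(N,K)\le\frac{C\log(2N)}{N^2K}.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:Grid}, we may assume $N\ge M^2$. Let $\mu$ be the average of the agent's $M$ observation laws, and let $g_m\le M$ be their densities with respect to $\mu$. Then
\[
R(p)=\int\min_j\sum_mc_{jm}p_mg_m(y)\,\mu(dy),
\]
where $c_{jm}$ is the cost of decision $j$ in state $h_m$. Let $j(y,p)$ be the first minimizer. The sets $\{y:j(y,p)\ne j(y,p')\}$ are Boolean combinations of at most $M^2$ halfspaces in the vector $g(y)$, so they form a family of VC dimension at most $C$. By the $\epsilon$-net theorem~\cite{HW}, there are $n=\lfloor N/M^2\rfloor$ points $y_i$ that hit every such set of measure greater than $C\log(2n)/n$.

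For each $y_i$ and each pair $j<j'$, one agent reports whether decision $j$ is at least as good as $j'$ at $y_i$. This is a hyperplane cut of $\Delta$, and at most $N/2$ agents are used. The others form a grid. If $p$ and $p'$ share a joint cell, then $|p-p'|\le C/(NK)$, and their optimal decisions differ on a set of measure at most $C\log(2N)/N$. On that set, using $j(y,p')$ at $p$ raises the integrand by at most $C|p-p'|$. Hence each joint cell has an affine function $a$ with $R\le a\le R+\epsilon$ on it, where $\epsilon=C\log(2N)/(N^2K)$.

Let $\gamma$ be an optimal team strategy at the centroid of the joint cell. The affine function $R_\gamma-a+\epsilon$ is nonnegative on the cell and at most $\epsilon$ at the centroid. A nonnegative affine function on a bounded convex set in $\R^d$ is at most $d+1$ times its value at the centroid. Thus $R_\gamma-R\le R_\gamma-a+\epsilon\le(d+1)\epsilon$.
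\end{IEEEproof}

For fixed $K$ and large $N$, the voting problems of Theorems~\ref{thm:LowerFour} and~\ref{thm:LowerThree} therefore have no equivalent single agent of this type.

\subsection{Perceived Common Risk}

The last two results use a voting problem with straight creases at many scales. It has $M=3$ and two integer parameters $n,J\ge1$. Put
\[
\nu_j=(\nu_{j1},\nu_{j2})=(1,\,1+j/n)\quad(1\le j\le n),\qquad w_i=2^{i}4^{-J}/8\quad(1\le i\le J).
\]
For each $i$ and each $t\in2^{-i}\Z\cap[\frac14,\frac34]$, place mass $2^{-i}/J$ at each of $t-w_i$ and $t+w_i$. The sum is a measure $\mu$ on $[0,1]$ of total mass at most $2$.

Only Agent~1 makes an observation. It sees the mark $(j,z)$ with probability $z\mu(\{z\})/(4n)$ under $h_0$, and $(\nu_{jm}-z)\mu(\{z\})/(4n)$ under $h_m$ for $m=1,2$. With the remaining probability, it learns the state. Verdict $0$ is correct only under $h_0$. For any $p\in\R^2$, the optimal verdict on $(j,z)$ is then $1$ if $\ip{\nu_j}{p}>z$, and $0$ if $\ip{\nu_j}{p}<z$. The opposite verdict adds
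\begin{equation}
|\ip{\nu_j}{p}-z|\;\mu(\{z\})/(4n)
\label{eq:Mark}
\end{equation}
to the risk. We work on the square $Q=[\frac16,\frac15]^2$, where $\frac13\le\ip{\nu_j}{p}\le\frac35$.

\begin{theorem}
\label{thm:Averaging}
For all $M\ge3$, $N$, and $K$, there is a voting problem on which every averaging design has
\[
\sup_pe(p)\ge\frac{c}{NK\log(NK)} .
\]
If $N\ge3$, the same problem has $\Dmax(N,K)\le C(NK)^{-2}$.
\end{theorem}
\begin{IEEEproof}
Use the problem above with $n=3$ and $J$ large. If $M>3$, make the extra states copies of $h_0$. Risks then depend only on $(p_1,p_2)$, so it suffices to treat $M=3$.

For the upper bound, assign $\lfloor N/3\rfloor$ agents to each $j$. They quantize $\ip{\nu_j}{p}$ at equally spaced quantiles of the sum of $\mu$ and Lebesgue measure on $[0,2]$. The interior of each resulting interval has length and $\mu$-mass at most $C/(NK)$. The team knows an optimal verdict on every mark $(j,z)$ with $z$ outside that interior. By \eqref{eq:Mark}, the error is at most $C(NK)^{-2}$.

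For the lower bound, suppose that an averaging design has $\sup e<4^{-J}/(96J)$. Let $\hat p$ be the value of \eqref{eq:Pool} on a joint cell. By continuity, the strategy of that cell obeys the same error bound on the closure of the cell. For $p\in Q$ in that closure, \eqref{eq:Mark} gives
\begin{align}
|\ip{\nu_j}{\hat p-p}|&\le w_i &&\text{if }\ip{\nu_j}{p}\in2^{-i}\Z,\ 1\le i\le J,\label{eq:Pin}\\
|\ip{\nu_j}{\hat p-p}|&\le2\cdot2^{-J} &&\text{always}.\label{eq:Near}
\end{align}
Indeed, if \eqref{eq:Pin} failed, an atom at distance $w_i$ would get the wrong verdict, at a cost of at least $w_i2^{-i}/(12J)=4^{-J}/(96J)$. For \eqref{eq:Near}, use the atoms of mass at least $2^{-J}/J$ that lie on either side of $\ip{\nu_j}{p}$ at distance between $2^{-J}$ and $2\cdot2^{-J}$.

The agents have at most $3NK$ edges in $Q$. Cut collinear edges at one another's endpoints and merge coincident pieces. This leaves at most $6NK$ segments $\sigma$. Across each of them, apart from finitely many points, $\hat p$ jumps by a constant vector $v_\sigma$. Write $|\sigma|$ for the length. We claim that
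\begin{equation}
|v_\sigma|\,|\sigma|\le C4^{-J}.
\label{eq:Jump}
\end{equation}
Any two of the three vectors $\nu_j$ are linearly independent. So for at least two values of $j$, the range of $\ip{\nu_j}{\cdot}$ on $\sigma$ has length at least $c_1|\sigma|$, where $c_1>0$ is a constant. If $c_1|\sigma|<2^{-J}$, then \eqref{eq:Jump} follows from \eqref{eq:Near}. Otherwise, let $i\ge1$ be the least integer with $2^{-i}\le c_1|\sigma|$. For each of the two values of $j$, some point of $\sigma$ has $\ip{\nu_j}{p}\in2^{-i}\Z$. This point is in the closures of two joint cells whose values of $\hat p$ differ by $v_\sigma$. By \eqref{eq:Pin}, $|\ip{\nu_j}{v_\sigma}|\le2w_i\le C4^{-J}/|\sigma|$, which proves \eqref{eq:Jump}.

By \eqref{eq:Near}, the jumps of $\hat p$ along almost every horizontal chord of $Q$ have total size at least $\frac1{30}-C2^{-J}\ge\frac1{60}$. Integrating over the chords gives
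\[
\frac1{1800}\le\sum_\sigma|v_\sigma|\,|\sigma|\le CNK4^{-J}.
\]
This is false if $J$ is the least integer with $4^J\ge C'NK$ and $C'$ is large. With this $J$, every averaging design has $\sup e\ge4^{-J}/(96J)$.
\end{IEEEproof}

For $M=3$ and $N\ge3$, the worst-case maximum error of the best averaging design thus lies between $c/(NK\log NK)$ and the grid bound $C/(NK)$. The exponent $4/3$ cannot be reached by averaging.

\subsection{Teams of Two}

With two hypotheses, every agent contributes $K-1$ boundaries of the same kind. The design in Theorem~\ref{thm:Upper} instead has three roles, and two agents cannot fill them.

\begin{theorem}
\label{thm:Two}
Let $M=3$ and $N=2$. Every team problem has $\Dmax(2,K)\le C/K$. For every sufficiently large $K$, there is a voting problem with
\[
\Dmax(2,K)\ge K^{-1}\exp\big(-C\sqrt{\log K}\big).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is \eqref{eq:Dudley}. For the lower bound, put $\Lambda=\exp\sqrt{\log K}$ and $\tau=\Lambda^{-6}$. Use the problem of the preceding subsection with $n=\lceil1/\tau\rceil$ and $J=\lceil2\log_2K\rceil$. Fix a design, intersect its cells with $Q$, and normalize area so that $Q$ has area $1$.

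\emph{Step 1: A scale.} Let $a(\ell)$ be the total area of the cells, of both agents, with diameter at most $\ell$. Then $a(1)=2$ and $a(\ell)\le CK\ell^2$. Let $r\ge0$ be the first integer with $a(\Lambda^{-r-1})\le a(\Lambda^{-r})/10$. It exists because $\Lambda^2>10$, and it satisfies $10^{-r}\le a(\Lambda^{-r})\le CK\Lambda^{-2r}$. For large $K$, this gives $\Lambda^r\le CK$ and $r\le2\sqrt{\log K}$. Setting $\ell=\Lambda^{-r}$ and $a=a(\ell)$, we have
\[
\ell\ge c/K,\qquad a\ge\Lambda^{-5}=\Lambda\tau,\qquad a(\ell/\Lambda)\le a/10 .
\]

\emph{Step 2: A direction.} For each cell, fix a vector $v$ joining two farthest points of its closure. The inequality $|\ip{\nu_j}{v}|<\tau|v|/20$ holds for at most one $j$. So for some $\nu=\nu_j$, the cells satisfying it have total area at most $2\tau$. Call a cell \emph{good} if
\[
|\ip{\nu}{v}|\ge\tau|v|/20,\qquad |v|>\ell/\Lambda,\qquad\text{and its area is at least }\tau/K .
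\]
The other cells have total area at most $a/10+4\tau$.

\emph{Step 3: A point on a crease.} Choose $i$ so that $\rho=2^{-i}$ lies between $\tau^2\ell/(2\Lambda)$ and $\tau^2\ell/\Lambda$. For large $K$, we have $1\le i\le J$. Each line $\ip{\nu}{p}=z$ with $z\in\rho\Z+w_i$ that meets $Q$ has $\mu(\{z\})\ge\rho/J$. Let $\chi$ be length measure on these lines, multiplied by their spacing and normalized in the same way as area.

For a convex set $A\subset Q$, $\chi(A)$ is a Riemann sum for the integral of its concave chord-length function. If the range of $\ip{\nu}{\cdot}$ on $A$ has length $b>0$, the maximum of that function is at most twice its average, so $\chi(A)$ differs from the area of $A$ by at most a fraction $4\rho/b$ of that area. This fraction is at most $C\tau$ for $Q$ and for the $\tau$-core of every good cell.

For each agent, the part of $Q$ outside the cores of its good cells therefore has $\chi$-measure at most $a/10+C\tau$. One agent has cells of diameter at most $\ell$ with total area at least $a/2$. The cores of the good ones among them have $\chi$-measure at least $2a/5-C\tau$. Since $a\ge\Lambda\tau$, for large $K$ some point $p$ on one of the lines lies in the cores of good cells $A_1$ and $A_2$, one from each agent, at least one of which has diameter at most $\ell$. Name them so that $\diam A_1\le\diam A_2$.

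\emph{Step 4: The error.} The smaller semiaxis of the John ellipse of $A_1$ is at least $c\tau/(K\ell)$. So $A_1$ contains a disk of radius $c\tau^2/(K\ell)$ about $p$. If $v$ is the vector chosen for $A_2$, then $A_2$ contains $p\pm\tau v/5$, and $|v|\ge\diam A_1\ge c\tau/(K\ell)$. The joint cell thus contains a segment centered at $p$, parallel to $v$, with half-length at least $c\tau^2/(K\ell)$.

At its two ends, $\ip{\nu}{\cdot}$ lies on opposite sides of the atom $z=\ip{\nu}{p}$, at distance at least $c\tau^3/(K\ell)$. At one end, the verdict on the mark $(j,z)$ is suboptimal with probability at least $1/2$. By \eqref{eq:Mark}, the error there is at least
\[
\frac{c\tau^3}{K\ell}\cdot\frac{\rho}{nJ}\ge\frac{c\,\tau^6}{\Lambda JK},
\]
which is the claimed bound.
\end{IEEEproof}

\section{Conclusion}
\label{sec:Conclusion}

We have studied the value of diversity for agents that sort prior probability vectors into convex categories and share them. For the mean Bayes risk error under the hypotheses of Theorem~\ref{thm:Mean}, dividing the coordinates among the agents and averaging is optimal in order. Once $N\ge M-1$, the exponent is $2$ for any fixed number of hypotheses.

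For the maximum error of a team with $N\ge M$, the worst-case exponents are $2$, $4/3$, and $1$ for two, three, and more hypotheses. The loss comes from curved creases in the Bayes risk, which two informative voters can already create. With three hypotheses, the optimal worst-case rate requires at least three agents and a rule for combining categories other than averaging.

Two questions are not settled here. The worst-case minimax exponent is undetermined for $M\ge4$ and $2\le N\le M-2$. Also, our worst cases use agents with different observation laws, and we do not know whether conditionally iid observations permit faster rates.

\end{document}
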